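# The optimal coupling threshold for single-particle entanglement under Gaussian on-site disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a coupling can entangle the two halves of a disordered system. The Hamiltonian is real symmetric on $N$ sites, with independent Gaussian site energies of width $w$ and otherwise arbitrary hopping. Let $w\lambda$ be the root-mean-square Hilbert–Schmidt norm of the hopping between the halves. For large $N$, the largest possible single-particle entanglement entropy, averaged over the disorder and the whole spectrum, is $\min(1,N^{1/4}\lambda)$ up to absolute constants. It tends to $\log 2$ when $N^{1/4}\lambda\to\infty$. For a mean-square coupling element $w^2N^{-\alpha}$, the threshold is therefore $\alpha=5/2$, beyond the Rosenzweig–Porter value $\alpha=2$. The optimal examples use strong, long-range hopping inside each half. When the coupling elements are independent and centred, the threshold returns to $\alpha=2$. It follows that the signs of the hoppings alone can decide between asymptotic separability and asymptotically maximal entanglement.

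## I. Introduction

A particle shared between two parts of a lattice entangles their occupation numbers [1]. The resulting single-particle entanglement entropy (SPEE) is used as a probe of localization [2]. For a complex system it must be studied over an ensemble of Hamiltonians, and one would like to know how much of the ensemble's detail matters.

Shekhar and Shukla [3] proposed that, for multiparametric Gaussian ensembles, very little does. They describe the SPEE by one complexity parameter $Y$, built from the variances $v_{kl}$ and the moduli $|b_{kl}|$ of the means of the matrix elements. This parameter is then rescaled using the level density and the localization length. Their numerical curves for the Rosenzweig–Porter (RP) ensemble and for Anderson models, with random or non-random hopping, collapse after rescaling. We ask how much of such a one-parameter law can hold for every ensemble.

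The closest earlier results concern mean-field random couplings. The RP ensemble, with off-diagonal variance $N^{-\alpha}$, has its localization transition at $\alpha=2$ [4,5], and its eigenvectors for $1<\alpha<2$ are known in detail [6,7]. Cipolloni, Erdős and Henheik [8] allow an arbitrary unperturbed Hamiltonian, but the perturbation is still a Wigner matrix. Weakly coupled chaotic dots were treated in [9]. An entanglement linear in a weak random coupling was derived for tensor-product systems in [10]. We know of no earlier sharp bound on the SPEE that is uniform in the hopping, both inside the two parts and between them.

We prove such a bound for Gaussian on-site disorder and construct Hamiltonians that attain it. They need a mean-square coupling smaller than that of the RP ensemble by a factor of order $\sqrt N$. The reason is that a state spread over order $N$ sites feels a disorder of only $w/\sqrt N$. About $\sqrt N$ such states can cover the energy band and act as doorways [11] for the others. Two matching doorways are strongly mixed by a coupling of order $w/\sqrt N$, so the total squared coupling needed is only of order $w^2/\sqrt N$.

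Section II defines the measure and states the results. Section III proves the upper bounds. Section IV presents the Hamiltonians that attain them, and Section V analyses the doorway construction. Section VI lists what remains open.

## II. Entanglement measure and ensemble

Divide $N=2n$ sites into halves $A$ and $B$ of $n$ sites each, and let
$$H=K+D,\qquad D=\mathrm{diag}(d_1,\dots,d_N).\tag{1}$$
The $d_j$ are independent centred Gaussians of variance $w^2$. The matrix $K$ is real symmetric, possibly random, and independent of $D$. This covers every real multiparametric Gaussian ensemble of [3] whose diagonal variances are at least $w^2$. Write $V=H_{AB}$ and define the coupling strength $\lambda$ by
$$\lambda^2=w^{-2}\sum_{k\in A,\,l\in B}\mathbb E\,V_{kl}^2 .$$

Let $(E_m,\psi_m)$ be the eigenpairs of $H$. The spectrum is almost surely simple, by (6) below. If $P_A(m)$ and $P_B(m)$ are the weights of $\psi_m$ in the two halves, the average SPEE is
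$$\langle S_A\rangle=\frac1N\,\mathbb E\sum_m s\big(P_A(m),P_B(m)\big),\qquad s(x,y)=(x+y)\log(x+y)-x\log x-y\log y .$$
Let $S_*(N,\lambda)$ be the supremum of $\langle S_A\rangle$ over non-random $K$ with coupling strength at most $\lambda$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** Every ensemble (1) satisfies
$$\langle S_A\rangle\le\sqrt{2\pi}\;n^{1/4}\lambda .$$

**Theorem 2.**

(a) There is an $N_0$ such that $S_*(N,\lambda)\ge c\min(1,N^{1/4}\lambda)$ for all even $N\ge N_0$ and all $\lambda>0$.

(b) If $N^{1/4}\lambda_N\to\infty$, then $S_*(N,\lambda_N)\to\log2$.

**Theorem 3.** Suppose that in (1) the entries of $V$ are centred, mutually independent, and independent of the two diagonal blocks of $H$. Then, for any variance profile,
$$\langle S_A\rangle\le C\lambda\log(2+N/\lambda).$$
The RP ensemble satisfies $\langle S_A\rangle\ge c\lambda$ for $\lambda\le1/16$.

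A mean-square coupling element $w^2N^{-\alpha}$ corresponds to $\lambda=N^{1-\alpha/2}/2$. The threshold is thus $\alpha=5/2$ in general, and $\alpha=2$ under the hypothesis of Theorem 3.

From now on $w=1$. We write $\rho$ for the standard Gaussian density and $\rho_0=(2\pi)^{-1/2}$ for its maximum. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. Four facts will be used.

**(i) Entropy function.** The function $s$ is symmetric, concave and homogeneous of degree one. In each variable separately it is increasing and subadditive. An integration by parts gives
$$\int_{\mathbb R}s(x/E^2,y)\,dE=4\sqrt{xy}\int_0^\infty\frac{\log(1+r^2)}{r^2}\,dr=4\pi\sqrt{xy}.\tag{2}$$
The series $\log2-s(P,1-P)=\sum_{r\ge1}\frac{(1-2P)^{2r}}{2r(2r-1)}$ gives the standard bound $s(P,1-P)\ge4\log2\;P(1-P)$.

**(ii) Resolvent.** Let $G=(H-E-i\eta)^{-1}$, and let $\Pi_A$ project on $A$. Expanding in eigenvectors and integrating over $E$ gives
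$$I(\eta):=\frac\eta\pi\int\|G_{AB}\|_2^2\,dE=\sum_{m\ne m'}(\psi_m^T\Pi_A\psi_{m'})^2\,\frac{(E_m-E_{m'})^2}{(E_m-E_{m'})^2+4\eta^2}.\tag{3}$$
Since $P_A(m)P_B(m)=\sum_{m'\ne m}(\psi_m^T\Pi_A\psi_{m'})^2$, it follows that
$$\langle S_A\rangle\ge\frac{4\log2}{N}\,\mathbb E\,I(\eta)\qquad\text{for every }\eta>0.\tag{4}$$

**(iii) Spectral averaging** [12]. Let $H'$ be symmetric, $\Pi$ an orthogonal projection and $\varphi=\Pi\varphi$. For every Borel set $\mathcal E$,
$$\int_{\mathbb R}\varphi^T1_{\mathcal E}(H'+x\Pi)\,\varphi\;dx\le|\mathcal E|\,\|\varphi\|^2.\tag{5}$$
In particular, the spectral measure of site $j$, averaged over $d_j$ alone, has density at most $\rho_0$.

**(iv) Small gaps.** Let $\gamma_m$ be the distance from $E_m$ to the nearest other level. Then
$$\mathbb E\,\#\{m:\gamma_m<\eta\}\le N^2\eta.\tag{6}$$
This is a form of Minami's estimate, and we recall the interlacing argument [13]. If $\gamma_m<\eta$, then for every $j$ the level $E_m$ lies within $\eta$ of the spectrum of $H$ with site $j$ deleted. That neighbourhood has length at most $2N\eta$ and does not depend on $d_j$. Insert $1=\sum_j\psi_m(j)^2$, apply (iii), and use $2\rho_0<1$.

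## III. Growth of the entanglement with the coupling

### A. Arbitrary hopping

*Proof of Theorem 1.* Condition on $K$ and on the site energies in $A$. We may assume $V\neq0$. Let $(e_a,\chi_a)$ be the eigenpairs of $H_{AA}$, and put $v_a=V^T\chi_a$, a vector supported in $B$. The eigenvalue equation gives
$$(E_m-e_a)\,\chi_a^T\psi_m=v_a^T\psi_m .\tag{7}$$

By (iii), the measure $\mathbb E\sum_mP_B(m)\delta_{E_m}$ has density at most $y_0=n\rho_0$. In particular, almost surely any eigenvector with $E_m\in\{e_a\}$ has $P_B=0$ and hence no entropy.

The mean of the site energies in $B$ has density at most $\sqrt n\,\rho_0$, and it is independent of their deviations from that mean. Apply (5) with the projection on $B$ and $\varphi=v_a$, and then use (7). Away from the points $e_a$, the measure $\mathbb E\sum_mP_A(m)\delta_{E_m}$ therefore has density at most
$$x_0(E)=\sqrt n\,\rho_0\sum_a\frac{\|v_a\|^2}{(E-e_a)^2}.$$

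By concavity and homogeneity,
$$s(x,y)\le x\,\partial_1s(x_0,y_0)+y\,\partial_2s(x_0,y_0).$$
The coefficients are positive, and equality holds at $(x_0,y_0)$. Apply this to each eigenvector with $x_0=x_0(E_m)$. Subadditivity and (2) then give
$$\mathbb E\sum_ms(P_A,P_B)\le\int s\big(x_0(E),y_0\big)\,dE\le4\pi\rho_0\,n^{3/4}\sum_a\|v_a\|\le4\pi\rho_0\,n^{5/4}\|V\|_2 .$$
Divide by $2n$ and use $\mathbb E\|V\|_2\le\lambda$. ∎

### B. Independent random hopping

*Proof of the upper bound in Theorem 3.* Put $z=E+i\eta$ and
$$H_0=H_{AA}\oplus H_{BB},\qquad\Theta=|H_0-z|^{-1/2},\qquad Z=\Theta(H-H_0)\Theta .$$
We first show that
$$\eta\,\|G_{AB}\|_2\le6\|Z\|_2.\tag{8}$$

Split the symmetric matrix $Z$ spectrally as $Z'+Z''$, with $\|Z'\|\le1/2$ and $\operatorname{rank}Z''\le4\|Z\|_2^2$. The matrix $\Phi=\Theta(H_0-z)\Theta$ is unitary. The matrix $G'=\Theta(\Phi+Z')^{-1}\Theta$ is the resolvent at $z$ of the symmetric matrix $H_0+\Theta^{-1}Z'\Theta^{-1}$. Since $\|\Theta\|^2\le1/\eta$,
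$$\|G'-(H_0-z)^{-1}\|_2\le2\|Z\|_2/\eta .$$
The difference $G-G'$ has norm at most $2/\eta$ and rank at most $4\|Z\|_2^2$. As $(H_0-z)^{-1}$ has no $AB$ block, (8) follows.

The hypothesis on $V$ gives
$$\mathbb E_V\|Z\|_2^2=2\sum_{k\in A,\,l\in B}(\mathbb EV_{kl}^2)\,(\Theta^2)_{kk}(\Theta^2)_{ll}.$$
Here $(\Theta^2)_{kk}$ does not depend on $d_l$, and $(\Theta^2)_{ll}$ does not depend on $d_k$. By (iii), the function $E\mapsto\mathbb E_{d_k}(\Theta^2)_{kk}$ is the convolution of $(E^2+\eta^2)^{-1/2}$ with a probability density bounded by $\rho_0$. Split this kernel at $|E|=1$. Young's inequality then bounds the $L^2$ norm of the convolution by $C\log(2+1/\eta)$. Cauchy–Schwarz and (8) yield
$$\mathbb E\,I(\eta)\le C\lambda^2\eta^{-1}\log^2(2+1/\eta).\tag{9}$$

Set $\eta_r=2^r\lambda/N$ and $\ell=\log(2+N/\lambda)$. By (6), the levels with $\gamma_m<\eta_0$ contribute at most $N\lambda\log2$ to $N\langle S_A\rangle$.

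For $r\ge0$, consider the levels with $\eta_r\le\gamma_m<2\eta_r$. Their expected number is at most $2N^2\eta_r$. By (3), the sum of $P_AP_B$ over them is at most $5I(\eta_r)$. Also $s(P_A,P_B)\le s(2P_AP_B,1)$. Concavity, homogeneity and (9) bound their contribution by
$$s\big(C\lambda^2\ell^2/\eta_r,\;2N^2\eta_r\big)=N\lambda\,2^r\,s\big(C\ell^24^{-r},2\big).$$
The sum over $r$ is at most $2N\lambda\int_0^\infty s(C\ell^2/x^2,2)\,dx$, which is $O(N\lambda\ell)$ by (2). ∎

## IV. Hamiltonians attaining the bounds

**(i) Rosenzweig–Porter ensemble.** Here $K$ has zero diagonal, and its entries above the diagonal are independent centred Gaussians of standard deviation $\sigma=\lambda/n$.

*Proof of the lower bound in Theorem 3.* Let $e_l$ be the levels of $H$ with site 1 deleted. Given these levels, their couplings $c_l$ to site 1 are independent centred Gaussians of standard deviation $\sigma$. Put $\Sigma(E)=\sum_lc_l^2/(e_l-E)$. The levels of $H$ solve $d_1=E+\Sigma(E)$, and $\psi(1)^2=1/(1+\Sigma')$. Permutation symmetry and the change of variable from $d_1$ to $E$ give
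$$\frac{\langle S_A\rangle}{\log2}\ge\mathbb E\sum_m\psi_m(1)^2\big(1-\psi_m(1)^2\big)=\mathbb E\int\rho(E+\Sigma)\,\frac{\Sigma'}{1+\Sigma'}\,dE .$$

Let $\lambda\le1/16$, so that $\mathbb E\sum_le_l^2\le2(N-1)$. By this bound and (6), on average at least $(N-1)/4$ of the $e_l$ lie in $[-2,2]$ and have gap at least $2\sigma$. Each of them has $|c_l|\ge\sigma$ with probability above $0.3$. The corresponding intervals $|E-e_l|<\sigma$ are disjoint, their expected total length is at least $0.15\lambda$, and $\Sigma'\ge1$ on them.

Boole's identity states that $|\{E:|\Sigma|>a\}|=2\sum_lc_l^2/a$. For $a=4$ this length has mean at most $\lambda/16$. On the rest of the intervals the integrand is at least $\rho(7)/2$. ∎

**(ii) Doorway Hamiltonian.** The parameters are an even integer $J$, numbers $0<\epsilon<1$, $L\ge1$ and $\Omega>0$, and a real symmetric $J\times J$ matrix $M$. Let $q$ be the largest power of two with $q^2\le\epsilon N/J$, and put
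$$p=\lfloor N/J\rfloor-q^2,\qquad\Delta=L/q .$$
Form $J$ cells, each with $p$ bulk sites and $q^2$ auxiliary sites. The first $J/2$ cells lie in $A$ and the others in $B$. Leftover sites are isolated.

Label the auxiliary sites of cell $i$ by $(x_1,x_2)\in\mathbb F_q^2$. Fix a bijection $\nu\mapsto\hat\nu$ from $\{-q/2,\dots,q/2-1\}$ to $\mathbb F_q$. Define $q$ orthonormal doorway states on these sites by
$$\langle x_1,x_2|i\nu\rangle=q^{-1}(-1)^{\mathrm{Tr}(x_1\hat\nu+x_2\hat\nu^3)},$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This is the classical construction of four-wise independent signs [14].

Let $u_i=\sum_\nu|i\nu\rangle$, and let $\mathbf 1_i$ be the indicator vector of the bulk of cell $i$. Let $\Pi_\perp$ project on the auxiliary states orthogonal to all doorways. Define
$$T=\sum_{i,l,\nu}(\nu\delta_{il}+M_{il})\,|i\nu\rangle\langle l\nu|,\qquad K=\Delta T+\sqrt{\frac{\Delta}{\pi p}}\,\sum_i\big(u_i\mathbf 1_i^T+\mathbf 1_iu_i^T\big)+\Omega\,\Pi_\perp .$$
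Only $M$ connects different cells, so
$$\|V\|_2^2=\frac{L^2}{q}\sum_{i\le J/2<l}M_{il}^2.\tag{10}$$

For $\nu\ne\nu'$, the pair $(\hat\nu+\hat\nu',\,\hat\nu^3+\hat\nu'^3)$ is nonzero. It determines the product $\hat\nu\hat\nu'$, and hence the set $\{\nu,\nu'\}$. Distinct pairs of doorways therefore see distinct Fourier coefficients of the disorder. Thus $D$, compressed to the doorways, equals $W/q$, where
$$W=\bigoplus_iW_i,\qquad W_i=\xi_i\,\mathrm{Id}+\sum_{\nu<\nu'}\xi_{i\nu\nu'}\big(|i\nu\rangle\langle i\nu'|+|i\nu'\rangle\langle i\nu|\big),\tag{11}$$
and all the $\xi$ are independent standard Gaussians.

Take $z=E+iy/p$ with $y>0$, and put $\zeta=z/\Delta$ and $U=(u_1,\dots,u_J)$. Define
$$\mathcal G=(T+W/L-\zeta)^{-1},\qquad\tau=\frac1\pi\,U^T\mathcal GU,\qquad f_i=\frac1p\sum_{j\in\text{bulk }i}\frac1{d_j-z}.$$
The matrix $F=\mathrm{diag}(f_i)$ is independent of $\tau$. Both have positive imaginary part, so $\Gamma=(\tau^{-1}-F)^{-1}$ exists.

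Let $\Omega\to\infty$ at fixed $N$. By the Schur complement formula, the bulk block of $G$ tends to
$$\Big(D-z-p^{-1}\sum_{i,l}\tau_{il}\mathbf 1_i\mathbf 1_l^T\Big)^{-1}.$$
By the Woodbury formula, its block between cells $i\ne l$ is $p^{-1}\Gamma_{il}(D-z)^{-1}\mathbf 1_i\mathbf 1_l^T(D-z)^{-1}$. Moreover $\|(D-z)^{-1}\mathbf 1_i\|^2=p^2\,\mathrm{Im}f_i/y$. Whenever (10) is at most $\lambda^2$, inequality (4) and Fatou's lemma therefore give
$$S_*(N,\lambda)\ge\frac{4p\log2}{\pi Ny}\int dE\;\mathbb E\sum_{i\le J/2<l}\mathrm{Im}f_i\;\mathrm{Im}f_l\;|\Gamma_{il}|^2.\tag{12}$$
This holds for each admissible $M$, so it may also be averaged over $M$.

Without $W$ the doorways are solvable. For $|x|\le q/4$,
$$\sum_\nu\frac1{\nu+x}=\pi\cot\pi x+O\Big(\frac{1+|x|}q\Big),\qquad\sum_\nu\frac1{|\nu+x|^2}\le C+\frac C{\mathrm{dist}(x,\mathbb Z)^2}.\tag{13}$$

The next lemma shows that the disorder has little effect on them for large $L$, uniformly in $q$, even though $\|W\|$ grows with $q$. Following a resolvent along a matrix Brownian motion is a device also used in [5]. Let
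$$X(\mathcal G)=\big(\mathcal G,\;\mathcal GU,\;U^T\mathcal GU,\;\mathrm{tr}\,\mathcal G_{11},\dots,\mathrm{tr}\,\mathcal G_{JJ}\big),$$
where $\mathcal G_{ii}$ is the block of cell $i$. Let $|X|$ be the Euclidean norm of all its entries.

**Lemma.** Let $\mathcal G_0=(T-\zeta)^{-1}$ and suppose $|X(\mathcal G_0)|\le R$. Then, for $0<\theta\le1$,
$$\mathbb P\big(|X(\mathcal G)-X(\mathcal G_0)|\ge\theta\big)\le C_{R,J}\,(\theta L)^{-2}.$$

*Proof.* Replace the $\xi$ in (11) by Brownian motions, run up to time $r=L^{-2}$. Itô's formula gives
$$d\mathcal G=-\mathcal G\,dW\,\mathcal G+\mathcal G\,\mathcal S\,\mathcal G\,dr,\qquad\mathcal S=\bigoplus_i\big(\mathcal G_{ii}+\mathcal G_{ii}^T-2\,\mathrm{diag}\,\mathcal G_{ii}+(\mathrm{tr}\,\mathcal G_{ii})\,\mathrm{Id}\big).$$
Thus $\|\mathcal S\|\le5|X|$.

From (11), $\mathbb E|\mathrm{tr}\,WP|^2\le3\|P\|_1^2$ for every matrix $P$. Hence both $\mathbb E\|P_1WP_2\|_2^2$ and $\mathbb E|\mathrm{tr}\,P_1WP_2|^2$ are at most $3\|P_1\|_2^2\|P_2\|_2^2$.

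Since $\mathcal G^T=\mathcal G$, the martingale part of each component of $dX$ has the form $P_1\,dW\,P_2$ or its trace, with $\|P_1\|_2,\|P_2\|_2\le|X|$. So $X$ has drift at most $C_J|X|^3$ and quadratic variation rate at most $C_J|X|^4$.

Stop the process when $X$ has moved by $\theta$. Its mean-square displacement at time $L^{-2}$ is then at most $C_{R,J}L^{-2}$. Chebyshev's inequality completes the proof. ∎

## V. Entanglement of the doorway ensemble

In the variables $x_j=p(d_j-E)$ we have $f_i=\sum_j(x_j-iy)^{-1}$. We write $h(E)=\mathrm{p.v.}\!\int\rho(x)(x-E)^{-1}dx$. This function is continuous and vanishes at $E=0$.

### A. Weak coupling

*Proof of Theorem 2(a).* Take $J=2$ and $\epsilon=1/2$, with $M_{11}=M_{22}=0$ and $M_{12}=y=t\le t_0$. Choose $0<E_0\le1$ so that $|h|\le1/10$ on $[-E_0,E_0]$. We keep only those $E\in[-E_0,E_0]$ for which $E/\Delta$ is within $1/200$ of $3/4+\mathbb Z$. For fixed $L$ and large $N$, they have measure at least $c$.

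*The doorways.* Let $g_1\oplus g_2$ be the value of $\mathcal G$ at $M=0$, with the same $\zeta$. Let $u$ be the all-ones vector in $\mathbb R^q$. Without disorder, (13) shows that $|X|\le C$ and that $u^Tg_iu/\pi$ is within $0.04+O(1/L)+o(1)$ of $1$. Also without disorder, $(g_1u)^Tg_2u=\sum_\nu(\nu-\zeta)^{-2}$ has real part at least $10$ for large $N$.

Fix $L$ to be a sufficiently large absolute constant. By the Lemma, with probability at least $1/2$,
$$\|g_i\|,\ \|g_iu\|\le C,\qquad|u^Tg_iu/\pi-1|\le\tfrac1{10},\qquad|(g_1u)^Tg_2u|\ge1 .$$
On this event, the Neumann series in $t$ gives
$$\pi\tau_{12}=-t\,(g_1u)^Tg_2u+O(t^2),\qquad\pi\tau_{ii}=u^Tg_iu+O(t^2).$$
In addition, $\pi\,\mathrm{Im}\,\tau_{ii}=\mathrm{Im}\,\zeta\,\|\mathcal Gu_i\|^2\le Ct$. For a small absolute constant $t_0$ we conclude that
$$ct\le|\tau_{12}|\le Ct,\qquad|\tau_{ii}|\le\tfrac65,\qquad|1/\tau_{ii}-a_i|\le Ct\ \text{ for some real }a_i\in[\tfrac34,\tfrac54].\tag{14}$$

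*The bulk.* We claim that, for every $a\in[3/4,5/4]$ and large $p$,
$$\mathbb P\big(|f_i-a|\le Ct,\ \mathrm{Im}f_i\ge t/10\big)\ge ct.\tag{15}$$

Single out one bulk site, say $j=1$, and put $R=1000$. With probability at least $e^{-2R}$, all other bulk sites of the cell have $|x_j|>R$. Given this, $\sum_{j\ne1}1/x_j$ has mean $h(E)+o(1)$ and variance at most $1/R$, while $\sum_{j\ne1}x_j^{-2}$ has mean at most $1/R$. So, with conditional probability at least $1/2$,
$$\Big|\sum_{j\ne1}1/x_j\Big|\le\tfrac14,\qquad\sum_{j\ne1}x_j^{-2}\le1 .$$
The number $x_*=(a-\sum_{j\ne1}1/x_j)^{-1}$ then lies in $[2/3,2]$. The event $x_1\in[x_*,x_*+t]$ has probability at least $ct/p$ and implies both inequalities in (15). The $p$ choices of the special site give disjoint events, which proves the claim.

*The resonance.* For $J=2$,
$$\Gamma_{12}=\frac{\tau_{12}}{(1-f_1\tau_{11})(1-f_2\tau_{22})-f_1f_2\tau_{12}^2}.$$
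By independence, (14) and the events in (15) for $a_1$ and $a_2$ hold together with probability at least $ct^2$. When they do, the denominator is $O(t^2)$, so $\mathrm{Im}f_1\,\mathrm{Im}f_2\,|\Gamma_{12}|^2\ge c$.

Since $p\ge N/4$ and $y=t$, the right side of (12) is at least $ct$. All these estimates are uniform in $0<t\le t_0$. By (10), $\|V\|_2\le2LtN^{-1/4}$. The choice $t=\min\big(t_0,\,N^{1/4}\lambda/(2L)\big)$ finishes the proof. ∎

### B. Approach to maximal entanglement

*Proof of Theorem 2(b).* Fix $\epsilon$, $y$ and $J$, and put $L=(N^{1/4}\lambda_N)^{1/2}\to\infty$. Choose $M$ real symmetric, with $\|M\|\le1/2$, such that $e^{2\pi iM}=\mathcal U\mathcal U^T$ for a Haar unitary matrix $\mathcal U$. The law of $\mathcal U\mathcal U^T$ is the circular orthogonal ensemble (COE). It is invariant under permutations of the indices and under multiplication by a phase. By (10), $\|V\|_2\le\lambda_N$ for all such $M$ once $N$ is large.

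We take three successive limits in (12). The integrand is nonnegative, so Fatou's lemma applies each time.

*The limit $N\to\infty$.* Fix $E$. Then $\mathrm{Re}\,\zeta=o(q)$ and $\mathrm{Im}\,\zeta\to0$. The matrix $O=e^{2\pi i(M-E/\Delta)}$ is COE for every $N$. Hence the distance from the spectrum of $M-E/\Delta$ to $\frac12\mathbb Z$ is almost surely positive, with a law independent of $N$. By (13) and the Lemma,
$$\tau-\cot\pi(M-E/\Delta)\to0\quad\text{in probability}.$$
Thus $\tau^{-1}$ converges in law to the real symmetric matrix $Q=i(1-O)(1+O)^{-1}$. This is the Lorentzian ensemble of [15].

Independently of this, the $f_i$ converge in law to independent copies of $f(iy)$, where
$$f(\omega)=h(E)+\lim_{R\to\infty}\sum_{|x|\le R}\frac1{x-\omega}$$
and $x$ runs over a Poisson process of intensity $\rho(E)$ (compare [16]). Indeed, the points with $|x_j|\le R$ converge to that process. The sum over the other points has mean $h(E)+O(y/R)+o(1)$ and variance at most $1/R$.

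In the limit $\Gamma=(Q-F)^{-1}$, so $\mathrm{Im}\,\Gamma_{11}=\sum_l|\Gamma_{1l}|^2\,\mathrm{Im}f_l$. By permutation symmetry, the expected sum in (12) is at least $J/4$ times the expected sum over the pairs $(1,l)$ with $l\ne1$. Since $\liminf pJ/N\ge1-\epsilon$,
$$\liminf_NS_*(N,\lambda_N)\ge\frac{(1-\epsilon)\log2}{\pi y}\int dE\;\mathbb E\Big[\mathrm{Im}f_1\big(\mathrm{Im}\,\Gamma_{11}-\mathrm{Im}f_1\,|\Gamma_{11}|^2\big)\Big].\tag{16}$$

*The limit $J\to\infty$.* Put $\mathcal R=(i-F)(i+F)^{-1}$ and $\kappa=1-\|\mathcal R\|>0$. Then
$$\Gamma=(1+O)(\mathcal R-O)^{-1}(i+F)^{-1}.$$
Expand in powers of $O^{-1}$ and use phase invariance. Only the term of degree zero survives, so
$$\mathbb E[\Gamma_{11}\mid F]=-(i+f_1)^{-1}.$$

The Poincaré inequality on the unitary group [17] states that a function which is $k$-Lipschitz in Hilbert–Schmidt norm has variance at most $Ck^2/J$. As a function of $\mathcal U$, the entry $\Gamma_{11}$ is $6\kappa^{-2}$-Lipschitz. Its conditional variance is therefore at most $C/(\kappa^4J)$.

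Next, $(1-|\mathcal R_{ll}|)^{-1}\le|i+f_l|^2/(2\,\mathrm{Im}f_l)$, and this variable has finite moments of all orders. To see this, note that $f(iy)$ is, up to a constant, a compensated Poisson integral of a bounded square-integrable function. Also $1/\mathrm{Im}f(iy)\le(x^2+y^2)/y$, where $x$ is the Poisson point nearest to zero. A union bound now gives $\kappa\ge J^{-1/5}$ with probability tending to one.

Hence $\Gamma_{11}+(i+f_1)^{-1}\to0$ in probability, and (16) becomes
$$\liminf_NS_*(N,\lambda_N)\ge(1-\epsilon)\log2\int dE\;\mathbb E\,\frac{\mathrm{Im}f(iy)}{\pi y\,|i+f(iy)|^2}.$$

*The limit $y\to0$.* The last fraction tends almost surely to $\vartheta(0)$, where $\vartheta=f'/\big(\pi(1+f^2)\big)$. On the real axis, $f$ is stationary and increases from $-\infty$ to $+\infty$ between consecutive Poisson points. The integral of $\vartheta$ over any interval therefore differs by at most one from the number of points in that interval. Stationarity gives $\mathbb E\,\vartheta(0)=\rho(E)$.

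Since $\int\rho=1$, we obtain $\liminf S_*\ge(1-\epsilon)\log2$. Let $\epsilon\to0$ and recall that $S_*\le\log2$. ∎

### C. Two ensembles with the same complexity parameter

**Corollary.** Let $N^{1/4}\lambda_N\to\infty$ and $\lambda_N\log N\to0$. There are two sequences of ensembles (1), with non-random hopping and coupling strength at most $\lambda_N$, that differ only in the signs of the entries of $V$. For the first, $\langle S_A\rangle\to\log2$. For the second, $\langle S_A\rangle\to0$.

*Proof.* Take the first sequence from Theorem 2(b). Multiply each $V_{kl}$ by an independent uniform sign, keeping $H$ symmetric. The bound of Theorem 3 is increasing in $\lambda$, so the SPEE averaged over these signs tends to zero. For each $N$, fix a choice of signs whose SPEE is at most this average. ∎

The two ensembles have the same $v_{kl}$, the same $|b_{kl}|$ and the same diagonal blocks. No function of these data, and in particular not $Y$, determines $\langle S_A\rangle$ with worst-case error below $\frac12\log2-o(1)$. That is the error of the constant guess $\frac12\log2$.

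The rescaled parameter of [3] also contains a localization length, which is measured from the eigenfunctions. The corollary makes no statement about that factor.

## VI. Conclusion

Under Gaussian on-site disorder, a one-parameter law for the spectrally averaged SPEE holds for every ensemble as an inequality. Its variable is $N^{1/4}\lambda$, and for large $N$ it cannot be improved by more than a constant factor. Independent centred couplings obey a stronger law in the variable $\lambda$. The RP ensemble attains that law for small $\lambda$, up to the logarithm in Theorem 3. In the window between the two thresholds, the variances and the moduli of the means do not determine the entanglement.

Three questions remain open here. We do not know whether the logarithm in Theorem 3 is needed. Our optimal Hamiltonians have long-range hopping with no bound on its norm inside each half, so the threshold for bounded hopping may be different. Finally, we have not determined how fast $S_*$ approaches $\log2$.
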